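\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Drifting is Score Matching, in One Chain of Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{turan} states that the Gaussian drift operator of generative drifting is a difference of smoothed scores. The existing proofs that we know differentiate under the integral sign, or quote a formula obtained in that way. We give a proof that \emph{uses no rule of differentiation and no convergence theorem}. Expanding a square writes an increment of the smoothed log-density in terms of the logarithm of an average. One chain of elementary inequalities then shows that this logarithm is the drift term plus a quadratic error. The argument holds at every point, in every dimension and for arbitrary probability measures, and it proves the existence of the gradient along with its value. The same expansion gives a short derivation of identifiability.
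\end{abstract}

\section{Introduction}

Drifting models \citep{deng} train a one-step generator by moving its samples along a field $V_{p,q}$, built from kernel-weighted averages over the data law $p$ and the model law $q$. No score appears in the definition of this field. Nevertheless, \citet[Theorem~4.1]{turan} show that for a Gaussian kernel of bandwidth $\sigma$,
\begin{equation}\label{eq:main}
V^{(\sigma)}_{p,q}(x)=\sigma^2\,\nabla\log\frac{p_\sigma(x)}{q_\sigma(x)},
\end{equation}
where $p_\sigma$ and $q_\sigma$ are the smoothed densities. Their spectral and variational analyses both start from this formula.

The usual proof of \eqref{eq:main} is already short. Its one substantial step is to exchange a derivative and an integral, which is justified by dominated convergence. This note removes that step, along with the derivative computations around it. What takes their place is the chain
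\[
h\cdot\av{u}\;\le\;\log\av{e^{h\cdot u}}\;\le\;\av{e^{h\cdot u}}-1\;\le\;h\cdot\av{u}+|h|^2\av{e^{|u|}},
\qquad |h|\le1,
\]
in which $u=(y-x)/\sigma$ and $\av{\cdot}$ is the weighted average over $y$ that defines the drift.

The note makes two contributions:
\begin{enumerate}
\item \textbf{An elementary proof of the identity} (\S\ref{sec:identity}). We prove \eqref{eq:main} for all probability measures, using only that averages are linear and preserve inequalities.
\item \textbf{Identifiability from the same formula} (\S\ref{sec:consequence}). The quantity $\av{e^{h\cdot u}}$ is a moment generating function. This leads directly to the known fact that a drift vanishing on a ball forces $p=q$.
\end{enumerate}

\section{Background}

\paragraph{Gaussian smoothing.}
Let $|\cdot|$ be the Euclidean norm on $\R^d$. For $\sigma>0$ and a Borel probability measure $\mu$, put
\[
\varphi_\sigma(z)=(2\pi\sigma^2)^{-d/2}e^{-|z|^2/(2\sigma^2)},
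\qquad
\mu_\sigma(x)=\int\varphi_\sigma(x-y)\,\mu(dy).
\]
The kernel is positive and bounded, so $0<\mu_\sigma(x)<\infty$. We assume nothing about the regularity of $\mu_\sigma$.

\paragraph{The tangent-line inequality.}
We use $1+t\le e^t$ in two familiar forms. One is $\log a\le a-1$. The other is Jensen's inequality $\mathbb E T\le\log\mathbb E e^T$, which results from averaging $1+T-\mathbb ET\le e^{T-\mathbb ET}$.

\section{The Drift Operator}

Fix $x\in\R^d$. The kernel-weighted average of a function $f$ of $y$ is
\[
\av{f}_\mu=\frac{1}{\mu_\sigma(x)}\int f(y)\,\varphi_\sigma(x-y)\,\mu(dy).
\]
It is an expectation, since the weights are positive and $\av{1}_\mu=1$. In this notation, the drift of \citet{deng} with the Gaussian kernel is
\begin{equation}\label{eq:drift}
V^{(\sigma)}_{p,q}(x)=V_p^+(x)-V_q^-(x)=\av{y-x}_p-\av{y-x}_q .
\end{equation}

\section{The Drift is a Score Difference}\label{sec:identity}

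\subsection{The Identity}

Here is the theorem of \citet{turan}, with its range of validity made explicit.

\begin{theorem}[Score-difference identity]\label{thm:main}
Let $p,q$ be Borel probability measures on $\R^d$ and let $\sigma>0$. At every $x\in\R^d$, the drift \eqref{eq:drift} is well defined, the function $\ell=\log(p_\sigma/q_\sigma)$ is differentiable, and
\[
V^{(\sigma)}_{p,q}(x)=\sigma^2\,\nabla\ell(x).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

No density, moment or support condition is imposed. In particular, the theorem covers empirical measures and generators supported on sets of lower dimension.

\subsection{Comparison with the Existing Proofs}

\paragraph{Kernel substitution.}
\citet{turan}, \citet{franz} and \citet{lee} recognize the numerator of the drift as the integral of a kernel gradient. The most economical rigorous form of this argument that we know bounds the gradient by a constant, as in \citet[Appendix~A.1]{hansen} and \citet[Appendix~A.6]{torres}. It has four steps:
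\begin{enumerate}
\item[(i)] differentiate the kernel;
\item[(ii)] bound the derivative uniformly, so that the mean value theorem controls the difference quotients;
\item[(iii)] pass to the limit under the integral by dominated convergence;
\item[(iv)] apply the chain rule to the logarithm.
\end{enumerate}
Our proof replaces these by the expansion of a square and the chain displayed in the introduction. Its only integrability check is made at the single point $x$, and that check also shows that the drift is defined.

\paragraph{Quoting Tweedie's formula.}
\citet{lai} deduce the theorem from Tweedie's formula, which is the statement $V_p^+=\sigma^2\nabla\log p_\sigma$ itself. That formula can in turn be deduced from the theorem that the gradient of a log-partition function is the mean \citep{efron,trillos}. In both cases the exchange of derivative and integral sits inside the quoted result. Appendix~\ref{app:main} quotes neither.

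\section{A Consequence of the Proof}\label{sec:consequence}

\citet[Proposition~5.1]{turan} show that a drift vanishing everywhere forces $p=q$. \citet[Theorem~A.1]{kazanskii} use real analyticity to weaken the hypothesis to vanishing on an open set. The expansion used for Theorem~\ref{thm:main} gives the stronger statement directly, because it displays the moment generating functions of the two weighted measures.

\begin{proposition}[Local identifiability]\label{prop:ident}
If, for one $\sigma>0$, the drift $V^{(\sigma)}_{p,q}$ vanishes on a nonempty open set, then $p=q$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:ident}.
\end{proof}

\section{Related Work}

\paragraph{Mean shift and smoothed scores.}
The identity for a single measure is much older than drifting. It is Tweedie's formula in empirical Bayes \citep{robbins,efron}, and the Gaussian case of the mean-shift gradient estimate of \citet{fukunaga}. The difference of two such fields was used for generative modeling by \citet{weber}, and was connected to drifting by \citet{turan} and \citet{lai}.

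\paragraph{Sources of the argument.}
Each ingredient of our proof is classical. Expanding the square gives the exponential-family form of the Gaussian posterior, as in \citet{efron}, whose derivation is the closest to ours. The first inequality of the chain is the lower bound behind the interpretation of mean shift as bound optimization or as an EM algorithm \citep{fashing,carreira}. The other two follow the usual way of bounding a log-moment generating function in proofs of Bernstein's inequality \citep[Chapter~2]{boucheron}. We claim only the observation that these bounds, placed side by side, already form a complete proof of \eqref{eq:main}.

\section{Conclusion}

Translating a Gaussian kernel multiplies its weights by the exponential of an affine function. The drift is the first-order term of the resulting change in $\log(p_\sigma/q_\sigma)$, and elementary inequalities for the exponential control the rest. This suffices for the score-difference identity in full generality.

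\section{Limitations}

\paragraph{Extent of the simplification.}
The saving is in what the proof relies on. A reader who takes differentiation under the integral sign for granted will find kernel substitution equally brief. The proof of Proposition~\ref{prop:ident}, unlike that of Theorem~\ref{thm:main}, quotes a standard uniqueness theorem.

\paragraph{Other kernels.}
The expansion of the square is specific to the Gaussian. For other radial kernels the normalized drift is in general not a gradient \citep{franz}. Identifiability for the Laplace kernel is proved by different methods in \citet{lee}.

\appendix
\section{Proofs for Sections~\ref{sec:identity} and~\ref{sec:consequence}}

\subsection{Proof of Theorem~\ref{thm:main} (Score-Difference Identity)}\label{app:main}

\begin{proof}
Fix $x$, put $u=(y-x)/\sigma$, and let $\mu\in\{p,q\}$. The number $C_\mu=\av{e^{|u|}}_\mu$ is finite because $e^{|u|}e^{-|u|^2/2}\le e^{1/2}$. Hence $\av{u}_\mu$ exists, and $V^{(\sigma)}_{p,q}(x)=\sigma(\av{u}_p-\av{u}_q)$.

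Let $|h|\le1$. Expanding the square gives $\varphi_\sigma(x+\sigma h-y)=\varphi_\sigma(x-y)\,e^{h\cdot u-|h|^2/2}$. Integrate against $p$ and against $q$, and take the logarithm of the ratio. The factor $e^{-|h|^2/2}$ cancels, leaving
\begin{equation}\label{eq:shift}
\ell(x+\sigma h)-\ell(x)=\log\av{e^{h\cdot u}}_p-\log\av{e^{h\cdot u}}_q .
\end{equation}
Jensen's inequality, $\log a\le a-1$, and the pointwise bound $\sum_{n\ge2}(h\cdot u)^n/n!\le|h|^2e^{|u|}$ give, in this order,
\begin{equation}\label{eq:chain}
h\cdot\av{u}_\mu\;\le\;\log\av{e^{h\cdot u}}_\mu\;\le\;\av{e^{h\cdot u}}_\mu-1\;\le\;h\cdot\av{u}_\mu+C_\mu|h|^2 .
\end{equation}
Inserting \eqref{eq:chain} into \eqref{eq:shift}, we obtain
\[
-C_q|h|^2\;\le\;\ell(x+\sigma h)-\ell(x)-\sigma h\cdot\frac{V^{(\sigma)}_{p,q}(x)}{\sigma^2}\;\le\;C_p|h|^2 .
\]
By the definition of the derivative, $\ell$ is differentiable at $x$ with gradient $V^{(\sigma)}_{p,q}(x)/\sigma^2$.
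\end{proof}

\subsection{Proof of Proposition~\ref{prop:ident} (Local Identifiability)}\label{app:ident}

We use the following uniqueness theorem: \emph{two probability measures on $\R^d$ coincide if their moment generating functions are finite and equal on a neighborhood of the origin}. See \citet[Section~30]{billingsley} for $d=1$. The general case follows because a law is determined by its one-dimensional projections (Cram\'er--Wold, Section~29 there).

\begin{proof}
Let $x$ be the center of a ball on which the drift vanishes. By Theorem~\ref{thm:main}, $\ell$ is constant on this ball. Then \eqref{eq:shift} gives $\av{e^{h\cdot u}}_p=\av{e^{h\cdot u}}_q<\infty$ for all small $h$. By uniqueness, $u$ has the same law under the two weighted measures, and so does $y=x+\sigma u$:
\[
\frac{\varphi_\sigma(x-y)\,p(dy)}{p_\sigma(x)}=\frac{\varphi_\sigma(x-y)\,q(dy)}{q_\sigma(x)} .
\]
Dividing by the positive kernel shows that $p$ is a constant multiple of $q$. Both have mass one, so $p=q$.
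\end{proof}

\end{document}
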